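# When Certificates Are Exact: Defect-Free Contact Splittings, Conjugate Gradients, and Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contact splitting inherits the decay law of its Hamiltonian up to a discretization defect, which Kevrekidis bounds for smooth objectives over a finite horizon. We ask whether the durations of the sub-flows can be chosen so that no defect arises. For the heavy-ball Hamiltonian and a convex objective there is exactly one such choice. The resulting method has no parameters. It describes a free particle bouncing elastically off the shrinking level sets of the objective, and on quadratics, started from rest, it is the conjugate gradient method. It preserves a phase-space volume, which takes the place of backward error analysis when the objective is nonsmooth. On every convex function with a minimizer, the method converges from almost every initial state. When grazing impacts are randomized, the accumulated defect is controlled by the logarithm of a volume ratio. As a result, a $G$-Lipschitz convex function on $\mathbb R^n$ is minimized to accuracy $\varepsilon$, from distance $R$, with $\widetilde O(\sqrt n\,GR/\varepsilon)$ first-order queries and $\widetilde O(n)$ bits of memory. This improves on the $(GR/\varepsilon)^2$ queries of the subgradient method, at comparable memory, once $\varepsilon$ is below $GR/\sqrt n$ by a polylogarithmic factor.

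## 1 Introduction

A contact Hamiltonian satisfies $\dot H=-H\,\partial_sH$ along its flow. Kevrekidis [1] reads this identity as a convergence certificate and shows that a splitting of order $r$ and step $h$ reproduces it up to $O(h^r)$ and a shadowing error. That theorem needs a smooth objective, a finite horizon, and a comparison between the objective gap and $H$. The comparison is verified there for underdamped quadratics.

The sub-flows in such a splitting are known in closed form for every duration, so nothing forces the durations to be small. This suggests a question. *Can each sub-flow be run for just the length of time that makes its certificate defect vanish, and what optimizer results?*

For heavy ball the answer is yes, and the optimizer is a billiard that extends conjugate gradients to arbitrary convex functions. Its only obstacle to convergence is an accumulation of grazing impacts. Randomizing those impacts reintroduces a defect at each of them. However, the billiard preserves volume, and this prevents the defects from adding up. The outcome is a $1/k$ rate, up to logarithms, with no smoothness assumption.

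### 1.1 Related Work

**Geometric integration.** Rate transfer by modified Hamiltonians is developed in [1, 2], and Orvieto [3] uses it to prove accelerated bounds for heavy ball. These arguments need higher derivatives of the objective. Choosing a step length so as to conserve energy is the idea behind the integrators of Kane, Marsden and Ortiz [4]. We apply its contact analogue to each sub-flow separately. To our knowledge, the resulting description of conjugate gradients [5, 6] as a billiard with a moving wall is new.

**Reflections and billiards.** In suitable variables our kick is a Motzkin–Schoenberg reflection [7] in the hyperplane of Polyak's step [8]. Our flight is the averaging step of accelerated methods, in the form studied by Diakonikolas and Jordan [9]. Billiards inside level sets are used for sampling by Neal [10] and Skilling [11]. Redrawing the normal velocity at an impact is the thermal wall of kinetic theory, and it also appears in forward event-chain Monte Carlo [12]. Mixing estimates for related samplers [13] suggest that ballistic motion should help optimization, but our proof uses no mixing. Its volume argument is a version of the integral fluctuation theorem of Jarzynski and Seifert [14, 15].

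**Nonsmooth complexity.** Write $X=GR/\varepsilon$. The subgradient method needs $O(X^2)$ queries. This is optimal when $n\gtrsim X^2$ [16], and exact line searches do not change that order [17]. For smaller $\varepsilon$, cutting-plane methods need far fewer queries but use memory quadratic in $n$. Woodworth and Srebro [18] asked what is possible with less memory.

Nearly linear memory cannot achieve the cutting-plane query count [19]. Recursive cutting planes [20] reach nearly linear memory at a query cost exponential in $n$. Randomized smoothing [21] reduces the number of rounds but still uses order $X^2$ subgradients. For *feasibility* problems with a separation oracle, Blanchard [22] shows that the exponent $2$ is essentially optimal at nearly linear memory, even for randomized methods. For convex minimization with nearly linear memory, we know of no earlier bound that is polynomial in $n$ and has a smaller exponent in $X$.

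### 1.2 Contributions and Structure

Section 2 derives the method, Section 3 proves the convergence results, Section 4 treats two solvable families, and Section 5 removes exact arithmetic. The main contributions are:

- **A defect-free splitting.** The durations exist and are unique. The iteration is independent of the damping and of the optimal value (Theorem 2.2), and it reduces to conjugate gradients on quadratics (Proposition 4.1).
- **Transfer without smoothness.** An invariant volume bounds the accumulated defect of randomized kicks (Lemma 3.3). It also gives almost-everywhere convergence of the deterministic method on every convex function with a minimizer (Theorem 3.5).
- **An improved nonsmooth rate.** The randomized splitting needs $\widetilde O(\sqrt n\,X)$ steps (Theorem 3.4). The same bound holds for oracle queries with $\widetilde O(n)$ bits of memory and unknown optimal value (Theorem 5.1).

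## 2 Defect-Free Contact Splitting

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and attains its minimum $f^\star$ at a point $x^\star$. We write $g=\nabla f(x)$ where the gradient exists, and $f_k,g_k$ for the value and gradient at $x_k$.

### 2.1 Sub-flows and their defects

On $J^1(\mathbb R^n)$ with the form $\alpha=ds-p^Tdx$, a contact Hamiltonian generates
$$\dot x=\nabla_pH,\qquad \dot p=-\nabla_xH-p\,\partial_sH,\qquad \dot s=p^T\nabla_pH-H .$$
We split the heavy-ball Hamiltonian as
$$H=f(x)+B,\qquad B=\tfrac12\|p\|^2+\gamma s,\qquad\gamma>0 .$$
The *kick* is the flow of $f$ for a duration $a$:
$$(x,p,s)\mapsto\bigl(x,\;p-ag,\;s-af(x)\bigr).$$
The *flight* is the flow of $B$ for a duration $b$:
$$x\mapsto x'=x+\frac{1-e^{-\gamma b}}{\gamma}\,p,\qquad p\mapsto e^{-\gamma b}p,\qquad B\mapsto e^{-\gamma b}B .$$
They multiply $\alpha$ by $1$ and by $e^{-\gamma b}$ respectively. The exact flow of $H$ multiplies $\alpha$ and $H$ by the same factor, which motivates the following definition.

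**Definition 2.1 (Certificate defect).** The defect of a sub-step $\psi$ with multiplier $\lambda$ is $H\circ\psi-\lambda H$.

Substitution gives
$$\text{kick defect}=-a\bigl(\gamma f(x)+\langle g,p\rangle\bigr)+\tfrac12a^2\|g\|^2,\qquad \text{flight defect}=f(x')-e^{-\gamma b}f(x).\tag{1}$$

### 2.2 The defect-free durations

Where $f(x)>0$, set
$$v=\frac{p}{\gamma f(x)},\qquad j=1+\langle g,v\rangle .$$

**Theorem 2.2 (Defect-free splitting).** *Let $f$ be differentiable with $f^\star\ge0$. Start from a state with $f_0>f^\star$ and $j_0>0$, for instance from rest.*

*(i) Until a minimizer is reached, there is at each step exactly one kick duration $a_k>0$ with zero defect, and then exactly one flight duration $b_k\in(0,\infty]$ with zero defect. The iteration is*
$$\boxed{\;v_{k+1}=v_k-\frac{2\,(1+\langle g_k,v_k\rangle)}{\|g_k\|^2}\,g_k,\qquad x_{k+1}=x_k+t_kv_{k+1},\qquad f(x_{k+1})=f(x_k)-t_k\;}\tag{2}$$
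*with $t_k>0$. It involves neither $\gamma$ nor $f^\star$.*

*(ii) If $p_0=0$ and $s_0=0$, then with $\sigma_k=\gamma\sum_{i<k}b_i$,*
$$f(x_k)=H(x_k,p_k,s_k)=e^{-\sigma_k}H(x_0,p_0,s_0).$$
*In particular the comparison hypothesis of [1] holds along the iterates with constant $1$.*

*(iii) Every orbit segment is a stationary point, with fixed endpoints, of*
$$\sum_k\frac{\|x_{k+1}-x_k\|^2}{2\,\bigl(f(x_k)-f(x_{k+1})\bigr)} .$$

*Proof.* (i) Put $a=\gamma f(x)m$. The kick sends $v$ to $v-mg$, and by (1) its defect is
$$\gamma^2f(x)^2\,m\bigl(\tfrac12m\|g\|^2-j\bigr).\tag{3}$$
The only positive zero is $m=2j/\|g\|^2$, and this kick changes $j$ to $-j$.

Put $t=(1-e^{-\gamma b})f_k\in(0,f_k]$. The flight moves $x_k$ to $x_k+tv_{k+1}$, with defect
$$\varphi(t)=f(x_k+tv_{k+1})-f_k+t .$$
This function is convex, with $\varphi(0)=0$, $\varphi'(0)=-j_k<0$ and $\varphi(f_k-f^\star)\ge0$. It therefore has exactly one positive zero $t_k$, and $t_k\le f_k-f^\star$. At that zero $p$ and $f$ have been multiplied by the same factor, so $v$ is unchanged. Also $j_{k+1}=\varphi'(t_k)>0$, so the construction repeats.

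(ii) A defect-free kick preserves $B$, and a flight rescales it. Hence $B$ remains zero.

(iii) With $m_k=2j_k/\|g_k\|^2$ we have
$$\|v_{k+1}\|^2-\|v_k\|^2=2m_k.\tag{4}$$
The gradient of the sum in $x_k$ is $v_k-v_{k+1}+\frac12(\|v_k\|^2-\|v_{k+1}\|^2)g_k$, which vanishes. ∎

To interpret (2), let a level $\ell$ fall at unit speed, and let a particle move with constant velocity $v$ inside $\{f\le\ell\}$. The wall moves inward with speed $1/\|g\|$, so the particle meets it at relative normal speed $j/\|g\|$. The kick reverses this relative speed. Thus (2) is an elastic billiard in the shrinking sublevel sets.

Two cautions apply. Since the durations depend on the state, the composed step need not be a contact map. The structure we will use is the invariant volume of Lemma 3.2. Also, item (ii) alone gives no rate, because the durations may be short.

### 2.3 Randomizing the grazing impacts

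A flight is a segment of a *line* $\mathsf L=(y,v)\in\mathbb R^{2n}$, whose position at level $\ell$ is $y-\ell v$. Thus $y=x+f(x)v$ is its position at level zero.

Call a line *admissible* if the convex function $\ell\mapsto f(y-\ell v)-\ell$ is negative somewhere. This function tends to $+\infty$ as $\ell\to-\infty$. Its smallest zero is the *exit level*, and the corresponding position is the *exit point*.

At an exit point with $f(x)>0$ and $g\ne0$, define
$$w=\frac{f(x)\,j}{\|g\|}=\frac{f(x)+\langle g,y-x\rangle}{\|g\|}>0 .$$
This is the distance from $y$ to the hyperplane on which the linearization of $f$ vanishes. Consider a kick that places $y$ at distance $w'$ on the other side. Its duration is $\gamma(w+w')/\|g\|$, and (3) becomes
$$\text{kick defect}=\tfrac12\gamma^2\,(w'^2-w^2).\tag{5}$$
The defect-free choice $w'=w$ gives a short kick when $w$ is small, that is, when the impact is grazing. We intervene at those impacts.

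> **Randomized splitting.** Fix $\varepsilon,\theta>0$ and a cutoff $c\in[1,\infty]$. Let $U_0,U_1,\dots$ be independent of each other and of the initial line, with density $\varrho(u)\propto e^{-u}$ on $(0,c)$. Given an admissible line $\mathsf L_k=(y_k,v_k)$:
>
> (i) Find its exit point $x_k$. If $f_k\le\varepsilon$, stop.
>
> (ii) Set $w_k'=w_k$ if $w_k^2\ge c\,\theta^2$, and $w_k'=\theta\sqrt{U_k}$ otherwise.
>
> (iii) Set $y_{k+1}=y_k-(w_k+w_k')\,g_k/\|g_k\|$ and $v_{k+1}=(y_{k+1}-x_k)/f_k$.

After the kick $j<0$, so the new line is admissible and $f_{k+1}<f_k$. The flights remain defect-free. For $c=\infty$ every kick is randomized.

## 3 Certificate Transfer Without Smoothness

### 3.1 Assumptions

**Assumption 1 (Attainable target).** $f^\star\le0$.

**Assumption 2 (Scale).** $f$ is $G$-Lipschitz, and a point $\bar x$ with $\|\bar x-x^\star\|\le R$ is given.

Assumption 1 includes the normalization $f^\star=0$ used in [1]. It costs nothing for (2), which is unchanged when a constant is added to $f$. For the randomized method it is removed in Section 5.

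### 3.2 From kick durations to the objective

The first lemma says that the objective decays like the reciprocal of the total kick duration, provided the total defect stays bounded above.

**Lemma 3.1 (Duration bound).** *Under Assumption 1, run steps (i) and (iii) with arbitrary $w_k'>0$. Suppose $f_0,\dots,f_m>0$. Then, for $k\le m$,*
$$\|y_{k+1}-x^\star\|^2\le\|y_k-x^\star\|^2+w_k'^2-w_k^2.\tag{6}$$
*If $x_0,y_0,\dots,y_{m+1}$ lie within distance $\rho$ of $x^\star$, then so do $x_1,\dots,x_m$, and*
$$f_m\sum_{k=0}^m\frac{w_k+w_k'}{\|g_k\|}\le2\rho^2.\tag{7}$$

*Proof.* Take $x^\star=0$. Convexity gives $\langle g_k,x_k\rangle\ge f_k$, and hence
$$\langle g_k,y_k\rangle=\langle g_k,x_k\rangle+f_k(j_k-1)\ge w_k\|g_k\| .$$
Expanding $\|y_{k+1}\|^2$ now gives (6).

Both $x_k$ and $x_{k+1}$ lie on $\mathsf L_{k+1}$, so
$$\frac{x_{k+1}}{f_{k+1}}=\frac{x_k}{f_k}+\Bigl(\frac1{f_{k+1}}-\frac1{f_k}\Bigr)y_{k+1}.\tag{8}$$
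Thus $x_{k+1}$ is a convex combination of $x_k$ and $y_{k+1}$, which proves the bound on the iterates.

Now follow $W=\langle x,y\rangle/\ell$, where $\ell$ is the current level. Kick $k$ lowers $W$ by
$$\frac{(w_k+w_k')\langle g_k,x_k\rangle}{\|g_k\|f_k}\ \ge\ \frac{w_k+w_k'}{\|g_k\|}.$$
By (8), the next flight raises $W$ by at most $\rho^2(1/f_{k+1}-1/f_k)$. Before kick $0$ we have $W\le\rho^2/f_0$, and after kick $m$ we have $W\ge-\rho^2/f_m$. Summing gives (7). ∎

### 3.3 A volume bound on the accumulated defect

We use two standard facts [23]. A convex function on $\mathbb R^n$ is locally Lipschitz and differentiable almost everywhere. A locally Lipschitz map $\iota$ of a Euclidean space to itself sends null sets to null sets, and $\operatorname{vol}\iota(S)=\int_S|\det D\iota|$ whenever $\iota$ is injective on the measurable set $S$.

For one step of the randomized splitting, put $\widetilde U=w^2/\theta^2$ if the kick is randomized, and $\widetilde U=U$ otherwise. In both cases
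$$w'^2-w^2=\theta^2(U-\widetilde U).\tag{9}$$

**Lemma 3.2 (Invariant volume).** *Under Assumption 1, the step $(\mathsf L,U)\mapsto(\mathsf L',\widetilde U)$ is defined for almost every admissible line with positive exit level. It is injective and preserves Lebesgue measure on $\mathbb R^{2n}\times(0,c)$. The defect-free step $\mathsf L\mapsto\mathsf L'$ has the same properties on $\mathbb R^{2n}$.*

*Proof.* Let $\Sigma_\pm$ be the set of $(x,v)$ such that $f$ is differentiable at $x$ and $\pm j>0$. The map
$$\iota(x,v)=\bigl(x+f(x)v,\;v\bigr)$$
is locally Lipschitz, with Jacobian determinant $\det(I+vg^T)=j$.

Along the line $\iota(x,v)$, the convex function $f(y-\ell v)-\ell$ vanishes at $\ell=f(x)$ with slope $-j$. A convex function has at most one zero with negative slope and at most one with positive slope. So $\iota$ is injective on each of $\Sigma_\pm$, and it carries $|j|\,dx\,dv$ to Lebesgue measure on the image.

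An admissible line lies in $\iota(\Sigma_+)$ unless $f$ is nondifferentiable at its exit point. Those exceptional lines lie in the image of a null set, so they are null.

The step consists of $\iota^{-1}$ into $\Sigma_+$, the kick into $\Sigma_-$, and $\iota$. It remains to examine the kick. It fixes $x$ and the component $v_{\rm tan}$ of $v$ orthogonal to $g$. For fixed $x$, the signed quantity $w=f(x)j/\|g\|$ is an affine function of the normal component of $v$, with slope $f(x)$. Therefore, on each of $\Sigma_\pm$,
$$|j|\,dv=\frac{\theta^2\|g\|}{2f(x)^2}\;dE\;dv_{\rm tan},\qquad E=w^2/\theta^2\in(0,\infty).$$
The defect-free kick preserves $E$. The randomized kick exchanges $E$ and $U$ on $(0,c)^2$ and fixes both when $E\ge c$. Both maps are measure-preserving bijections. ∎

Define
$$Q_k=\theta^{-2}\sum_{i<k}(w_i'^2-w_i^2).$$
By (5), this is the sum of the first $k$ kick defects, in units of $\gamma^2\theta^2/2$.

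**Lemma 3.3 (Accumulated defect).** *Under Assumption 1, suppose $\mathsf L_0$ is admissible and has a density bounded by $D_0$. Then the randomized splitting is almost surely well defined. For every $k$ and every measurable $\chi\ge0$,*
$$\mathbb E\bigl[e^{Q_k}\chi(\mathsf L_k)\,;\ \text{at least }k\text{ kicks occur}\bigr]\le D_0\int_{\mathbb R^{2n}}\chi .\tag{10}$$

*Proof.* The case $k=0$ is the hypothesis. Assume (10) at index $k$ for all $\chi$. Then $\mathsf L_k$ almost surely avoids any given null set, so the next step is defined.

For admissible lines with exit level above $\varepsilon$, put
$$\chi_1(\mathsf L)=\int_0^ce^{U-\widetilde U}\chi(\mathsf L')\,\varrho(U)\,dU,$$
and put $\chi_1=0$ elsewhere. By (9), the left side of (10) for $(k+1,\chi)$ equals the left side for $(k,\chi_1)$. Since $e^{U-\widetilde U}\varrho(U)=\varrho(\widetilde U)$, Lemma 3.2 gives
$$\int\chi_1=\iint\chi(\mathsf L')\varrho(\widetilde U)\,d\mathsf L\,dU\le\iint\chi(\mathsf L')\varrho(\widetilde U)\,d\mathsf L'\,d\widetilde U=\int\chi .$$
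This completes the induction. ∎

The right side of (10) does not depend on $k$. A large positive defect is therefore unlikely unless the lines spread over an exponentially large volume.

### 3.4 The rate theorem

We initialize as follows. Draw $x_{-1}$ and $y_0$ independently and uniformly from the open ball of radius $R$ about $\bar x$, and set
$$v_0=\frac{y_0-x_{-1}}{2GR}.$$
This line passes through $x_{-1}$ at level $2GR>f(x_{-1})$, so it is admissible.

**Theorem 3.4 (Rate on Lipschitz convex functions).** *Let Assumptions 1 and 2 hold, and let $X=GR/\varepsilon\ge1$. Set*
$$\Lambda=2(n+3)\log(24X),\qquad\theta=R/\sqrt\Lambda,\qquad N=\bigl\lceil50X\sqrt\Lambda\,\bigr\rceil .$$
*For every cutoff $c\in[1,\infty]$, with probability at least $1-1/(100X)$, the randomized splitting reaches a point with $f(x_k)\le\varepsilon$ at some index $k<N$.*

*Proof.* Let $\omega_n$ be the volume of the unit ball. The initial density is at most
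$$D_0=\frac{(2GR)^n}{(\omega_nR^n)^2}.$$
Consider the set of lines
$$\mathcal X=\bigl\{\|y-x^\star\|\le\sqrt6R,\ \ \|v\|\le2\sqrt6R/\varepsilon\bigr\},\qquad\text{for which}\quad D_0\operatorname{vol}\mathcal X=(24X)^n .$$
If the method does not stop at once, $x_0$ lies between $x_{-1}$ and $y_0$. Hence $x_0$ and $y_0$ are within $2R$ of $x^\star$, and (6) gives
$$\|y_k-x^\star\|^2\le4R^2+R^2Q_k/\Lambda.\tag{11}$$

*The defect stays below $\Lambda$.* Except with probability $Ne^{-\Lambda}$, we have $U_i\le\Lambda$ for all $i<N$. On that event, suppose $Q_k$ first exceeds $\Lambda$ at an index $k\le N$. Then $Q_k\le2\Lambda$ by (9).

By (11) and Lemma 3.1, both $y_k$ and $x_{k-1}$ are then within $\sqrt6R$ of $x^\star$. Since $v_k=(y_k-x_{k-1})/f_{k-1}$ and $f_{k-1}>\varepsilon$, it follows that $\mathsf L_k\in\mathcal X$. Lemma 3.3 with $\chi=\mathbf 1_{\mathcal X}$ gives
$$\mathbb P\bigl(Q_k>\Lambda,\ \mathsf L_k\in\mathcal X\bigr)\le e^{-\Lambda}(24X)^n .$$
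Now sum over $k$, using $N\le51X\sqrt\Lambda$ and $\sqrt\Lambda\le e^{\Lambda/2}$. The probability that $Q_k>\Lambda$ for some $k\le N$ is at most
$$2N(24X)^ne^{-\Lambda}\le102X\,(24X)^{-3}<\frac1{135X}.$$

*The kicks are long.* In both branches of step (ii) we have $w_k'\ge\theta\min(1,U_k)$. The variables $\min(1,U_k)$ are independent. Their mean is smallest for $c=1$, where it equals $(e-2)/(e-1)>2/5$. Since $\Lambda>25$, Hoeffding's inequality gives
$$\mathbb P\Bigl(\sum_{k<N}\min(1,U_k)<N/5\Bigr)\le e^{-2N/25}\le e^{-20X}.$$

*Conclusion.* The exceptional events have total probability below $1/(100X)$. Outside them, suppose $f_0,\dots,f_{N-1}$ all exceed $\varepsilon$. By (11), inequality (7) applies with $m=N-1$ and $\rho^2=5R^2$. It yields
$$f_{N-1}\le\frac{10\,GR^2}{N\theta/5}=\frac{50\,GR\sqrt\Lambda}{N}\le\varepsilon,$$
a contradiction. ∎

Bounding each defect separately would give only $Q_N=O(N)$. That would force $\theta\approx R/\sqrt N$ and return the subgradient rate $GR/\sqrt N$. The improvement comes entirely from replacing $N$ by $\Lambda$ in the bound on the defect.

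### 3.5 Convergence without randomized kicks

**Theorem 3.5 (Convergence of the defect-free splitting).**

*(i) Let $f$ be any convex function with a minimizer. For almost every $(x_0,v_0)$ with $j_0>0$, iteration (2) is well defined and either reaches a minimizer or converges to one.*

*(ii) Suppose also that $\nabla^2f$ is positive definite and locally Lipschitz. Then the same holds for every start with $j_0>0$, including rest, and $f_k-f^\star$ decays at least geometrically.*

*Proof.* Normalize $f^\star=0$, and let $T$ be the defect-free step on lines. By Lemma 3.2, almost every orbit is defined until it reaches a minimizer.

Let $S_M$ be the set of lines whose orbit is infinite and stays in the ball of radius $M$ in $\mathbb R^{2n}$. This set has finite measure and $TS_M\subset S_M$, so $TS_M=S_M$ up to a null set. Let $F$ be the arctangent of the exit level. Then $\int_{S_M}F\circ T=\int_{S_M}F$, whereas $F\circ T<F$. Hence every $S_M$ is null.

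By Lemma 3.1, the sequences $x_k$ and $y_k$ are bounded. If $\inf f_k>0$, then $v_k=(y_k-x_k)/f_k$ is bounded too, and the orbit lies in some $S_M$. Thus $f_k\to0$ on almost every infinite orbit.

On such an orbit, let $u,u'$ be cluster points of $x_k$. Both are minimizers. By (6), $\|y_k-u\|$ and $\|y_k-u'\|$ converge, and therefore so does $\langle y_k,u-u'\rangle$. By (8), $x_k$ is a weighted average of $x_0,y_1,\dots,y_k$ whose total weight $1/f_k$ diverges. So $\langle x_k,u-u'\rangle$ converges, which forces $u=u'$.

This proves (i). Item (ii) is proved in Appendix A. ∎

## 4 Closed-Form Instances

### 4.1 Quadratics: conjugate gradients

**Proposition 4.1.** *Let $f$ be a positive definite quadratic and let $v_0=0$. Then (2) produces the conjugate gradient iterates. In particular it reaches the minimizer in at most $n$ steps.*

*Proof.* The flight defect $\varphi$ is a quadratic polynomial, so its slopes at its two zeros are opposite. Hence $j_{k+1}=j_k$, and $j_k=1$ for all $k$. This means $\langle g_{k+1},v_{k+1}\rangle=0$, so every flight is an exact line minimization.

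With $d_k=\frac12\|g_k\|^2v_{k+1}$, the kick reads
$$d_0=-g_0,\qquad d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,d_{k-1}.$$
This is the conjugate gradient recurrence, which terminates within $n$ steps [5, 6]. ∎

For the same Hamiltonian and initial state, the continuous flow has comparison constant $4\mu/(4\mu-\gamma^2)$, where $\mu$ is the smallest eigenvalue of the Hessian. No horizon-uniform constant exists for $\gamma\ge2\sqrt\mu$ [1]. The defect-free splitting has constant $1$ for every $\gamma$.

### 4.2 Norms: Birkhoff billiards

**Proposition 4.2.** *Let $f$ be a norm that is differentiable away from $0$, and let $y_0\ne0$. Under (2), the points $x_k/f_k$ are the successive impacts of an ordinary billiard in $\{f\le1\}$, with speed $\|y_0\|$ and impact times $1/f_k$. If $d$ is the Euclidean diameter of $\{f\le1\}$, then*
$$\frac1{f_k}\le\frac1{f_0}+\frac{kd}{\|y_0\|}.$$

*Proof.* Euler's identity $\langle g,x\rangle=f(x)$ gives $w=\langle g,y\rangle/\|g\|$. The kick is therefore the mirror reflection of $y$ in $g^\perp$, and $\|y_k\|$ is constant. No flight reaches level zero, since that would require $y_k=0$. By (8), $x/\ell$ moves with velocity $y$ in the time $1/\ell$. Each chord has length at most $d$. ∎

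For the Euclidean norm, starting from rest gives $x_k=(-1)^kx_0/(2k+1)$. So the order $1/k$ cannot be improved for the defect-free method on nonsmooth functions, and (7) is sharp within a factor of two.

## 5 Computation

Each step needs one gradient and the zero of one convex function of a single variable. The method stores a fixed number of vectors. Because Lemma 3.2 concerns exact zeros, an oracle bound needs a separate argument.

A query at $x$ returns $f(x)$ and an arbitrary subgradient. As in [18], memory is the number of bits kept between queries. We state the result with $G=R=1$.

**Theorem 5.1 (Oracle complexity with nearly linear memory).** *Let $0<\varepsilon\le1$. Let $f$ be convex and $1$-Lipschitz on $\mathbb R^n$, with $f(0)=0$ and a minimizer in the unit ball. There is a randomized algorithm, depending only on $n$ and $\varepsilon$, that returns a point with $f(x)-f^\star\le\varepsilon$ with probability at least $9/10$. It uses*
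$$O\Bigl(\frac{\sqrt n}{\varepsilon}\log^{5/2}\frac{2n}{\varepsilon}\Bigr)\ \text{queries}\qquad\text{and}\qquad O\Bigl(n\log\frac{2n}{\varepsilon}\Bigr)\ \text{bits of memory}.$$

*Proof.* See Appendix B. The algorithm bisects on the target level, adds a small random perturbation to each line, and finds exit points by bisection. The perturbation allows the rounded run to be coupled to an exact one. ∎

For example, at $\varepsilon=1/n$ the query count falls from $O(n^2)$ to $\widetilde O(n^{3/2})$. The theorem also shows that the exponent $2$ in the feasibility lower bound of [22] does not extend to convex minimization with function values.

## 6 Discussion

Requiring each sub-step to transfer the contact certificate exactly determines the algorithm. It removes the damping parameter, the step size, and the comparison hypothesis, and it recovers conjugate gradients. Beyond quadratics, the useful geometric property is the invariant volume. That property needs only a gradient almost everywhere, so it remains available where no modified Hamiltonian can be formed.

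**Limitations.** For the deterministic method on general convex functions we prove convergence from almost every state, but no rate. The rate theorem uses random kicks and needs $G$, $R$ and $\varepsilon$. It does not improve on the subgradient method when $n\gtrsim(GR/\varepsilon)^2$, and we do not claim that $\sqrt n/\varepsilon$ is optimal for nearly linear memory. The constants are not optimized, and no numerical experiments are reported.

**Future directions.** It is open whether a random initial line alone, followed by defect-free kicks, achieves a bound polynomial in $n$. One can also ask which classical methods arise from defect-free durations for the other kinetic and dissipation terms in [1].

## Appendix A. Smooth Objectives: Proof of Theorem 3.5(ii)

Take $x^\star=0$ and $f^\star=0$, and suppose the orbit is infinite. By Lemma 3.1 the iterates stay in a ball. On that ball $\mu I\preceq\nabla^2f\preceq LI$ for some $\mu>0$, and $\nabla^2f$ is $M$-Lipschitz.

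Since $\varphi(0)=\varphi(t_k)=0$, Taylor's formula gives
$$j_k=\frac1{t_k}\int_0^{t_k}(t_k-t)\,\varphi''(t)\,dt,\qquad j_{k+1}=\frac1{t_k}\int_0^{t_k}t\,\varphi''(t)\,dt .$$
Any two values of $\varphi''$ on $[0,t_k]$ have ratio at most $e^{M\|x_{k+1}-x_k\|/\mu}$. Hence
$$j_{k+1}\ge e^{-M\|x_{k+1}-x_k\|/\mu}j_k,\qquad t_k\ge\frac{2j_k}{L\|v_{k+1}\|^2}.\tag{12}$$
In particular, $\inf j_k>0$ whenever the path has finite length. This is the mechanism by which Halpern [24] excludes accumulating impacts on smooth convex tables.

**Convergence.** Suppose $\inf f_k>0$. Then $v_k$ is bounded and $\sum t_k\le f_0$, so the path has finite length and $\inf j_k>0$. But (7) gives $\sum w_k<\infty$, so $j_k=w_k\|g_k\|/f_k\to0$. This contradiction shows that $f_k\to0$.

**Velocity bound.** Let $u_k=\|v_k\|^2$ and $e_k=\langle y_k,v_k\rangle$. Then
$$e_k=f_ku_k+\langle x_k,v_k\rangle,\qquad e_{k+1}=f_ku_{k+1}+\langle x_k,v_{k+1}\rangle .$$
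Since $\|x_k\|^2\le2f_k/\mu$, the second identity gives $f_ku_{k+1}\le2e_{k+1}+2/\mu$. By (4) and the Lipschitz bound on the Hessian,
$$e_{k+1}-e_k=m_k\bigl(2f_k-\langle g_k,x_k\rangle\bigr)\le C(u_{k+1}-u_k)f_k^{3/2}.$$

Fix $k_0$ and let $Y_k=\max_{k_0\le i\le k}f_iu_{i+1}$. Summation by parts, with $a^3-b^3\le3a^2(a-b)$ for $a\ge b\ge0$, gives
$$\sum_{i=k_0}^k(u_{i+1}-u_i)f_i^{3/2}\le u_{k+1}f_k^{3/2}+\sum_{i=k_0}^{k-1}u_{i+1}\bigl(f_i^{3/2}-f_{i+1}^{3/2}\bigr)\le3Y_kf_{k_0}^{1/2}.$$
Therefore
$$Y_k\le2e_{k_0}+2/\mu+6CY_kf_{k_0}^{1/2}.$$
Choose $k_0$ with $6Cf_{k_0}^{1/2}\le\frac12$. Then $Y=\sup_kY_k$ is finite.

**Rate.** The path length after $k_0$ is at most
$$\sqrt Y\sum_{k\ge k_0}\frac{f_k-f_{k+1}}{\sqrt{f_k}}\le2\sqrt{Yf_{k_0}} .$$
So $j_{\min}=\inf j_k$ is positive. By (12), $f_k-f_{k+1}=t_k\ge2j_{\min}f_k/(LY)$ for all $k\ge k_0$. ∎

## Appendix B. Finite Precision: Proof of Theorem 5.1

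**Reduction to a test.** It suffices to construct the following test. Its input is a convex $1$-Lipschitz function $f$ with a minimizer in the unit ball. If $-1\le f^\star\le0$, it finds a point with $f\le2\varepsilon$, except with probability $\varepsilon/25$. It always uses $O(N\log(2n/\varepsilon))$ queries, with $N$ as in Theorem 3.4, and the stated memory.

Indeed, the original minimum lies in $[\tau_-,\tau_+]=[-1,0]$. Run the test with accuracy $\varepsilon/4$ on $f-\tau$, where $\tau$ is the midpoint. If it finds a point, store that point and set $\tau_+=\tau$. Otherwise set $\tau_-=\tau$.

Unless a test errs, $\tau_-\le f^\star$ and the stored point, initially $0$, has value at most $\tau_++\varepsilon/2$. After $\lceil\log_2(2/\varepsilon)\rceil$ tests that point is $\varepsilon$-optimal. The total error probability is below $1/10$.

We now construct the test, taking $c=\infty$. Put $P=2n/\varepsilon$, and write $\mathrm{poly}$ for a quantity bounded by an absolute power of $P$.

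**Step 1: an exact run with perturbed lines.** Let $\eta=P^{-C_1}$ and $\kappa=7\sqrt n\,\eta$. Initially, and after every kick, replace the line $(y,v)$ by
$$(y+\kappa v+\xi,\ v+\zeta),\qquad(\xi,\zeta)\text{ uniform on }[-\eta,\eta]^{2n}.$$
Suppose the old line passed through $x$ at level $\ell\ge f(x)$, with $0<\ell+\kappa\le3$. The new line passes through $x+\xi-(\ell+\kappa)\zeta$ at level $\ell+\kappa$. Even for $\xi\in[-3\eta,3\eta]^n$, this point is within $6\sqrt n\,\eta$ of $x$. So the value of $f$ there is at least $\eta$ below the level, and the new line is admissible.

The replacement is a shear followed by an independent translation. It preserves Lebesgue measure, so Lemma 3.3 is unchanged.

While $x$ and $y$ are within distance $3$ of $x^\star$ and $\ell>\varepsilon$, each replacement changes $x$, $y$, $v$, $1/\ell$ and $W$ by at most $\mathrm{poly}\cdot\eta$. Over $2N$ steps, the estimates in the proof of Lemma 3.1 therefore acquire additive errors of at most $\mathrm{poly}\cdot\eta$.

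Fix the absolute constant $C_1$ so large that:

- all levels stay below $3$;
- the enlargement of $\mathcal X$ needed to absorb these errors increases its volume by at most $10\%$;
- the right side of (7) increases by at most $10\%$.

The proof of Theorem 3.4 then applies with $2N$ steps. Except with probability $\varepsilon/50$, the run stops within $2N$ steps, and before it stops
$$U_k\le\Lambda,\qquad\|v_k\|\le\mathrm{poly},\qquad\|x_k-x^\star\|\le3,\qquad\|g_k\|\ge\varepsilon/3 .\tag{13}$$
The last bound follows from $\langle g_k,x_k-x^\star\rangle\ge f_k>\varepsilon$. The bound on $v_k$ also holds for the final line. From now on $1/\eta\le\mathrm{poly}$.

**Step 2: locating the exit point.** Round the line to a grid of mesh $\beta=P^{-C_2}$. For an admissible line, put $\psi(\ell)=f(y-\ell v)-\ell$. Its exit level exceeds $\ell$ exactly when $\psi(\ell)>0$ and the returned subgradient of $\psi$ is negative. Bisection on $[-1,3]$ therefore finds the exit level of the rounded line within $\beta$, using $O(\log P)$ queries.

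By Step 1, the unrounded $\psi$ is at most $-\eta$ at a point within distance $4$ of its smallest zero. By convexity, a uniform perturbation of $\psi$ of size $\delta<\eta$ on $[-1,3]$ moves that zero by at most $4\delta/\eta$. We thus obtain a query point $\tilde x$ with $\|\tilde x-x\|\le\mathrm{poly}\cdot\beta$, where $x$ is the exact exit point. Let $\tilde g$ be the subgradient returned there.

**Step 3: stability of the gradient.** We use an averaging argument for convex functions, as in [25]. Condition on the past and on $\zeta$. Then $v$ is fixed and $y$ is uniform on a cube of half-side $\eta$.

The exit level $\phi(y)=\min\{\ell:f(y-\ell v)\le\ell\}$ is convex in $y$. By Step 1 it takes values in $[-1,3]$ on the tripled cube. Its coordinate slopes on the doubled cube are therefore at most $4/\eta$ in absolute value. For $0<r\le\eta$, define
$$\Delta_i=\phi(y+r\mathbf e_i)+\phi(y-r\mathbf e_i)-2\phi(y)\ge0 .$$
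Integration in $y_i$ telescopes, leaving two integrals of first differences over intervals of length $r$. Hence $\mathbb E\Delta_i\le4r^2/\eta^2$.

Let $\tilde j=1+\langle\tilde g,v\rangle$. Apply the subgradient inequalities at $x$ and at $\tilde x$ to the point $y'-\phi(y')v$. They give
$$j\bigl(\phi(y')-\phi(y)\bigr)\ge\langle g,y'-y\rangle,\qquad\tilde j\bigl(\phi(y')-\phi(y)\bigr)\ge\langle\tilde g,y'-y\rangle-2\|\tilde x-x\| .$$
By the first, each of the two numbers $\phi(y\pm r\mathbf e_i)-\phi(y)\mp r\langle g,\mathbf e_i\rangle/j$ is nonnegative, and their sum is $\Delta_i$. By the second, the vector $q=\tilde g-(\tilde j/j)g$ then satisfies
$$r\,|q_i|\le|\tilde j|\,\Delta_i+2\|\tilde x-x\| .$$
Also $\langle q,v\rangle=\tilde j/j-1$, so $\tilde g-g=q+\langle q,v\rangle g$.

Take $r=\sqrt\beta$. Then $\|\tilde g-g\|$ is bounded, uniformly over the oracle's choices, by a random variable with mean at most $\mathrm{poly}\cdot\sqrt\beta$.

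**Step 4: coupling.** The implemented test computes the kick and the shear from the rounded line, $f(\tilde x)$, $\tilde g$ and a rounding of $\sqrt{U_k}$. It then adds the uniform perturbation and stores the rounded result.

Suppose its current line is the rounding of the exact run's line. Under (13) and $f_k>\varepsilon$, the kick formula has derivatives bounded by $\mathrm{poly}$ on a neighborhood of radius $1/\mathrm{poly}$ of its exact inputs. When the computed inputs lie in that neighborhood, the centers of the two perturbation cubes differ by at most $\mathrm{poly}\cdot(\beta+\|\tilde g-g\|)$.

Uniform laws on two such cubes have total variation distance at most the $\ell^1$ distance between their centers divided by $2\eta$. By Step 3 and Markov's inequality, the next lines can therefore be coupled to agree before rounding, except with probability $\mathrm{poly}\cdot\sqrt\beta$.

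Fix $C_2$ so large that these probabilities sum to at most $\varepsilon/50$ over $2N$ steps. The test stops when $f(\tilde x)\le2\varepsilon$, which on the coupled event happens no later than the exact run stops. It gives up after $2N$ steps, or if a stored number leaves its polynomial range. Its failure probability is at most $\varepsilon/25$.

The test stores $O(n)$ numbers of $O(\log P)$ bits each and makes $O(N\log P)$ queries. Since $N=O\bigl(\varepsilon^{-1}\sqrt{n\log(2/\varepsilon)}\bigr)$ and there are $O(\log(2/\varepsilon))$ tests, the theorem follows. ∎
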